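\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem*{thm*}{Theorem}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}

\newcommand{\agenda}{\overline{X}}
\newcommand{\flip}{\operatorname{flip}}
\newcommand{\E}{\mathbb{E}}

\title{When Is a Randomized Arrovian Rule a Lottery over Deterministic Ones?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\pagestyle{plain}

\begin{abstract}
A randomized judgment aggregation rule is \emph{Arrovian} if it respects unanimity and the probability of accepting a proposition depends only on which judges accept it. Drawing a deterministic Arrovian rule by lot gives such a rule. We determine the finite agendas on which, for every number of judges, these lotteries produce all possible acceptance probabilities. We do this both with and without monotonicity. In the monotone case, each logically independent part of the agenda must either have its judgments closed under OR and AND (after negating some propositions) or be \emph{rigid}. Rigid means path-connected, with three judgments such that no distribution keeps what they agree on and gives probability $1/2$ to the rest. We also show that the rigid agendas are exactly the finite agendas that force random dictatorship for three or more judges, and exactly those that force independent, consensus-preserving opinion pooling to be linear for two or more judges. This answers a question of Dietrich and List. The proof turns on the sign of one cubic Fourier coefficient.
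\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In the framework of List and Pettit \cite{LP}, $n$ judges must merge their judgments on an agenda of logically connected propositions. A rule for doing so is \emph{Arrovian} if it treats each proposition separately and respects unanimity. Work of Nehring and Puppe \cite{NP}, Dietrich and List \cite{DL07}, and Dokow and Holzman \cite{DH10} identifies the agendas on which every such rule is a dictatorship. In \cite{Zhang}, Zhang argues that one should aim to classify the rules that exist. He uses Fourier analysis to do so for agendas that contain all their symbols, where the exceptions to dictatorship are OR, AND, and XOR (see also the earlier \cite{DH09}). He closes by suggesting that Fourier analysis may also help when judgments involve probabilities.

Suppose, then, that the collective judgment may be random, and that only the \emph{probability} of accepting a proposition has to be determined by the judges' views on it. Barber\`a and Sonnenschein \cite{BS} introduced this model for preferences. One way to obtain such a rule is to draw a deterministic Arrovian rule by lot. If these lotteries give all possible acceptance probabilities, then any classification of the deterministic rules also classifies the randomized ones. If they do not, randomization offers the judges something new.

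Both outcomes are known to occur. For rankings, lotteries over dictators give everything when there are at least six alternatives, but not when there are three \cite{BS, McLennan}. The parallel question for strategy-proof voting goes back to Gibbard \cite{Gibbard}, and has been studied on a number of preference domains \cite{CSZ, PRS, PRSS, PU}. We settle the question for every finite agenda.

The \emph{center} of a set of judgments keeps every verdict they share and assigns $1/2$ to every other proposition. It is \emph{coherent} if these numbers come from a probability distribution on consistent judgments. An agenda is \emph{rigid} if it is path-connected (a standard condition, recalled below) and some three judgments have an incoherent center.

\begin{thm*}[Theorem~\ref{thm:main} and Corollary~\ref{cor:linear}, paraphrased]
Split a finite agenda into its logically independent components. Identify two rules if they have the same acceptance probabilities.
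\begin{itemize}
\item All monotone randomized Arrovian rules, for all $n$, are lotteries over monotone deterministic Arrovian rules if and only if every component is rigid or \emph{implicative}. The latter means that, after choosing one of $x$ and $\neg x$ from each pair, all constraints say that one chosen proposition implies another.
\item The same holds without monotonicity if ``rigid'' is relaxed to ``anchored.'' An anchored component is a rigid core, possibly with further propositions attached to it that can always be rejected.
\item For $n \geq 3$, all randomized Arrovian rules are random dictatorships if and only if the whole agenda is rigid. For $n \geq 2$, the same condition decides whether all independent, consensus-preserving ways of pooling probabilities are linear.
\end{itemize}
\end{thm*}

Two agendas illustrate the result. On both, every deterministic Arrovian rule is a dictatorship.
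\begin{itemize}
\item A defendant is liable if at least two of three findings $P, Q, R$ hold, and the judges rule on the findings and on liability. Take three judges who each reject a different finding and accept the other two. Their center makes liability certain while giving each finding probability $1/2$, which is incoherent. This agenda is rigid, so the judges can only draw a dictator by lot.
\item A defendant is liable if $(P \vee Q) \wedge R$, as in the first example of \cite{Zhang}. Now every center is coherent, so the judges may accept each disputed proposition with probability $1/2$. For $n \geq 3$, no lottery over dictators does this.
\end{itemize}

The pooling statement closes a gap in Dietrich and List \cite{DL17}, who give a necessary condition and a stronger sufficient condition for linearity, and raise the question of the exact condition. We take the entailment relation between propositions, and the oligarchic rules built from it, from \cite{DH10, NP}. We add two ingredients. One is a Fourier argument showing that a single three-judge rule can force all centers to be coherent. The other is a collection of rules that are coherent on every profile but are not lotteries.

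Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:setup} finds the propositions on which random dictatorship is forced. Section~\ref{sec:main} proves the classification. Section~\ref{sec:literature} derives the pooling result and compares our theorems with earlier ones, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries and Definitions}
\label{sec:prelim}

\subsection{Randomized Judgment Aggregation}

An \emph{agenda} $\agenda$ is a nonempty finite set of propositions that is closed under negation and contains no tautology. Propositions are elements of a Boolean algebra, so equivalent propositions are equal. We write $m$ for the number of pairs $\{x, \neg x\}$. A \emph{basis} contains one member of each pair.

A \emph{verdict} is a map $v \colon \agenda \to \{0,1\}$ with $v(\neg x) = 1 - v(x)$. It \emph{accepts} $x$ if $v(x) = 1$, and it is a \emph{judgment} if the propositions it accepts are jointly consistent. Let $K \subset [0,1]^{\agenda}$ be the convex hull of the judgments. We call its points \emph{coherent}. The \emph{center} of a nonempty set of judgments is the point that takes their common value where they all agree and the value $1/2$ elsewhere.

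A \emph{profile} gives a judgment $v_i$ to each judge $i \in [n]$. We write $S_x = \{i : v_i(x) = 1\}$. A \emph{randomized Arrovian rule}, or simply a \emph{rule}, is a family $f$ of functions $f_x \colon 2^{[n]} \to [0,1]$, one for each $x \in \agenda$, such that:
\begin{itemize}
\item for every profile, the point $x \mapsto f_x(S_x)$ is coherent;
\item $f_x([n]) = 1$ and $f_x(\emptyset) = 0$ for every $x$.
\end{itemize}
Thus we identify a random procedure with its acceptance probabilities. Every set of judges occurs as $S_x$, so $f_{\neg x} = \flip(f_x)$, where $\flip(\phi)(S) = 1 - \phi([n] \setminus S)$.

A rule is \emph{deterministic} if it takes values in $\{0,1\}$. It is \emph{monotone} if $f_x(S) \leq f_x(T)$ whenever $S \subset T$. (Among deterministic rules, the monotone ones are the non-manipulable ones \cite{DL07b}.) A rule is a \emph{lottery} if it is a convex combination of deterministic rules. In that case the letter $h$ denotes a deterministic rule of positive weight, drawn at random so that $\E h = f$.

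We say $f$ is a \emph{random dictatorship on} $C \subset \agenda$ if there is a probability measure $w$ on $[n]$ with $f_x(S) = w(S)$ for all $x \in C$ and all $S$. For a deterministic rule, this means that one judge is a dictator on $C$.

\subsection{Logic}

A \emph{conflict} is a minimal inconsistent subset of $\agenda$ that is not of the form $\{x, \neg x\}$. A verdict is a judgment exactly when there is no conflict all of whose members it accepts. Conflicts have at least two members, and we call a conflict \emph{large} if it has at least three.

Following \cite{NP}, we draw an arc $x \to y$ if $x$ and $\neg y$ are distinct members of a conflict. If that conflict is a pair, then $x$ logically implies $y$. Let $\preceq$ be the reflexive and transitive closure of $\to$, and write $x \prec y$ if $x \preceq y$ and $y \not\preceq x$. Note that $x \preceq y$ if and only if $\neg y \preceq \neg x$.

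The strongly connected components of this digraph are the \emph{classes}. We extend $\preceq$ and $\prec$ to classes in the obvious way. A class is \emph{blocked} if it is closed under negation, and the agenda is \emph{path-connected} if it is a single class. No proposition in $\agenda$ implies its own negation, so
\begin{equation}
\label{eq:large}
\text{every path from $x$ to $\neg x$ uses an arc that comes from a large conflict.}
\end{equation}

We call a blocked class $C$ \emph{rigid} if both of the following hold:
\begin{itemize}
\item[(R1)] some conflict has at least three members in $C$;
\item[(R2)] some three judgments that agree outside $C$ have an incoherent center.
\end{itemize}

Let $\Gamma$ be the graph on $\agenda$ that joins each $x$ to $\neg x$ and joins any two members of a conflict. Its connected components are the \emph{components} of the agenda. Judgments on different components can be combined freely. If a class is a whole component, then (R1) follows from \eqref{eq:large}, so our definition agrees with the one in Section~\ref{sec:intro}. We call a component:
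\begin{itemize}
\item \emph{implicative} if it has a basis $B$ such that each of its conflicts is $\{x, \neg y\}$ for some $x, y \in B$;
\item \emph{anchored} if it contains a rigid class $C$ such that $y \preceq C$ for every member $y$ of each of its conflicts.
\end{itemize}
A component is implicative exactly when $\Gamma$ is bipartite on it. A component that is a rigid class is anchored. For an anchored component that is not a class, take three exclusive and exhaustive propositions, and add a proposition strictly stronger than one of them.

\subsection{Fourier Analysis on the Hamming Cube}

Encode $S \subset [n]$ by $s \in \{1,-1\}^n$, with $s_i = 1$ for $i \in S$. We define the Fourier coefficients of $\phi \colon 2^{[n]} \to [0,1]$ by
\[
2\phi(S) - 1 = \sum_{R \subset [n]} \hat{\phi}(R) \prod_{i \in R} s_i .
\]
The XOR of a set $R$ of judges of odd size has $\hat\phi(R) = 1$ and no other nonzero coefficient.

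If $\phi = \flip(\phi)$, only sets of odd size appear in the expansion. Suppose in addition that $n = 3$ and $\phi([3]) = 1$, and call $\theta = \hat\phi([3])$ the \emph{cubic coefficient}. The three linear coefficients then sum to $1 - \theta$, which gives
\begin{equation}
\label{eq:theta}
\phi(\{1\}) + \phi(\{2\}) + \phi(\{3\}) = 1 + 2\theta .
\end{equation}
If the $s_i$ are independent and all have mean $\mu$, it also gives
\begin{equation}
\label{eq:drift}
\E\,[\,2\phi(S) - 1\,] = \mu - \theta \mu (1 - \mu^2).
\end{equation}

\subsection{The Main Question}

Every convex combination of deterministic rules is a rule. We ask about the converse.

\begin{tcolorbox}
On which agendas is every rule a lottery? On which agendas is every monotone rule a lottery over monotone deterministic rules?
\end{tcolorbox}

\section{Setting up the Main Problem}
\label{sec:setup}

We first study one class at a time. The next lemma is the probabilistic form of a standard contagion argument; compare \cite{BS, DL17}.

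\begin{lem}
\label{lem:contagion}
Let $f$ be a rule, let $y_1, \ldots, y_k$ be distinct members of a conflict $Y$, and let $A_1, \ldots, A_k$ partition the judges, with empty parts allowed. Then
\[
f_{\neg y_1}(A_1) + \cdots + f_{\neg y_k}(A_k) \geq 1 .
\]
In particular, $x \preceq y$ implies $f_x \leq f_y$.
\end{lem}
\begin{proof}
Give each judge in $A_r$ a judgment that accepts $Y \setminus \{y_r\}$, and hence rejects $y_r$. Every coherent $p$ satisfies $\sum_{y \in Y} p(\neg y) \geq 1$. The remaining members of $Y$ are accepted unanimously and contribute $0$, which gives the inequality. For an arc $x \to y$, it reads $f_{\neg x}([n] \setminus S) + f_y(S) \geq 1$, that is, $f_x(S) \leq f_y(S)$.
\end{proof}

So a rule uses a single function $f_C$ on each class $C$, and $f_C = \flip(f_C)$ if $C$ is blocked. The following construction is adapted from \cite{NP}. An \emph{up-set} is a set that is closed upward under $\preceq$.

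\begin{lem}
\label{lem:oligarchy}
Let $U$ be an up-set with $U \cap \neg U = \emptyset$. Fix a profile, a set $T$ of judges, and $j \in T$. Take the OR of the judges in $T$ on $U$, take their AND on $\neg U$, and follow judge $j$ elsewhere.
\begin{itemize}
\item[(a)] This verdict is a judgment.
\item[(b)] If $U = \{x : C \prec x\}$ for a blocked class $C$, it remains a judgment when we follow any $i \in T$ on $C$ instead of $j$.
\end{itemize}
\end{lem}
\begin{proof}
Suppose that all members of a conflict $Y$ are accepted. We find a judge who accepts them all, which is absurd. If some $y \in Y$ lies in $U$, the other members lie in $\neg U$, and we take a judge in $T$ who accepts $y$. If we are in case (b) and $Y$ meets $C$, then $Y \subset C \cup \neg U$, and we take judge $i$. In all other cases we take judge $j$.
\end{proof}

The set in (b) always satisfies the hypotheses on $U$. So does $\{x : z \preceq x\}$ whenever $z \not\preceq \neg z$, since $z \preceq x$ and $z \preceq \neg x$ would give $z \preceq x \preceq \neg z$.

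For a blocked class $C$ and a profile, apply (b) with $T = [n]$ and $j = 1$, and call the resulting judgments $u_1, \ldots, u_n$ the \emph{$C$-lifts}. The lift $u_i$ agrees with judge $i$ on $C$. At each $x \notin C$ the lifts share one value, which is a monotone function of $S_x$ that respects unanimity. We can therefore build rules by combining the lifts.

The next lemma is the key step. By \eqref{eq:drift}, a positive cubic coefficient pulls every probability toward $1/2$. We show that this is possible only if the pull can be followed all the way.

\begin{lem}
\label{lem:center}
Let $C$ be a blocked class. Suppose that, for some three-judge rule $f$, the cubic coefficient $\theta$ of $f_C$ is positive. Then every nonempty set $V$ of judgments that agree outside $C$ has a coherent center.
\end{lem}
\begin{proof}
Let $J \subset C$ be the set of propositions on which the members of $V$ disagree. Let $Q$ be the set of all judgments that agree with them outside $J$, and let $K_Q$ be its convex hull. This is the set of coherent points with the prescribed values outside $J$.

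For $p \in K_Q$, put $\mu_x = 2p(x) - 1$. Choose $p$ to maximize $\prod_{x \in J} (1 - \mu_x^2)$. The product is positive at the average of $V$, so $|\mu_x| < 1$ for all $x \in J$.

Write $p$ as the mean of a distribution on $Q$. Draw three independent judgments from this distribution and apply $f$. By unanimity the output lies in $K_Q$, and hence so does its expectation $q$. By \eqref{eq:drift},
\[
2q(x) - 1 = \mu_x - \theta\mu_x(1 - \mu_x^2) \qquad (x \in J).
\]
The derivative of $\sum_{x \in J} \log(1 - \mu_x^2)$ at $p$ in the direction $q - p$ is therefore
\[
\sum_{x \in J} \frac{-2\mu_x}{1 - \mu_x^2} \cdot \bigl(-\theta \mu_x (1 - \mu_x^2)\bigr) = 2\theta \sum_{x \in J} \mu_x^2 .
\]
By the choice of $p$, this is at most $0$. So $\mu_x = 0$ on $J$, and $p$ is the center of $V$.
\end{proof}

\begin{thm}
\label{thm:rigid}
Let $C$ be a class and let $n \geq 3$. Every rule for $n$ judges is a random dictatorship on $C$ if and only if $C$ is rigid.
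\end{thm}
\begin{proof}
Let $C$ be rigid, and consider the cubic coefficient $\theta$ of a three-judge rule on $C$. By (R1), Lemma~\ref{lem:contagion}, and \eqref{eq:theta}, we have $\theta \geq 0$. By (R2) and Lemma~\ref{lem:center}, we have $\theta \leq 0$.

Now let $f$ be a rule for $n$ judges, and let $A_1, A_2, A_3$ partition $[n]$. Letting each part act as one judge gives a three-judge rule, so $f_C(A_1) + f_C(A_2) + f_C(A_3) = 1$. Since $f_C = \flip(f_C)$, this says $f_C(A_1 \cup A_2) = f_C(A_1) + f_C(A_2)$. Hence $f_C$ is a probability measure.

If $C$ is not rigid, we give a three-judge rule for which $f_C$ is not additive. Any further judges are ignored.
\begin{itemize}
\item Suppose $C$ is not blocked. Then some $z \in C \cup \neg C$ has $z \not\preceq \neg z$. Lemma~\ref{lem:oligarchy}(a) gives a rule that is OR or AND on $C$.
\item Suppose $C$ is blocked and (R1) fails. Take the propositionwise majority of the three $C$-lifts. Any two accepted members of $C$ are accepted by a common lift, and the lifts agree outside $C$. So the majority is a judgment.
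\item Suppose $C$ is blocked and (R2) fails. Take the center of the three $C$-lifts. This is a rule with $f_C(\{i\}) = 1/2$ for each $i$, and so $\theta = 1/4$. \qedhere
\end{itemize}
\end{proof}

We also need to know the deterministic rules when only (R1) holds. For path-connected agendas, the next lemma is due to Dokow and Holzman \cite{DH10}.

\begin{lem}
\label{lem:xor}
Let $C$ be a blocked class satisfying (R1), and let $h$ be a deterministic rule. Then $h_C$ is the XOR of an odd number of judges.
\end{lem}
\begin{proof}
First take three judges, and let $k = \sum_i h_C(\{i\})$. Lemma~\ref{lem:contagion} gives $k \geq 1$. Suppose $k = 2$, say with $h_C(\{3\}) = 0$. Viewing $h$ as a map on judgments, form the rule $h'(v_1, v_2, v_3) = h(v_1, v_2, h(v_1, v_2, v_3))$. Then $h'_C(\{1\}) = h_C(\{1,3\}) = 1 - h_C(\{2\}) = 0$. Likewise $h'_C(\{2\}) = 0$, and $h'_C(\{3\}) = h_C(\emptyset) = 0$. This contradicts Lemma~\ref{lem:contagion}, so $k$ is odd.

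For any number of judges, grouping them into three parts now gives $h_C(A \cup B) \equiv h_C(A) + h_C(B) \pmod 2$ for disjoint $A$ and $B$. Together with $h_C([n]) = 1$, this proves the lemma.
\end{proof}

\section{The Main Theorem}
\label{sec:main}

We begin with sufficiency. The implicative case uses the familiar device of rounding at a common random threshold.

\begin{prop}
\label{prop:sufficient}
If every component is implicative or anchored, then every rule is a lottery. If every component is implicative or a rigid class, then every monotone rule is a lottery over monotone deterministic rules.
\end{prop}
\begin{proof}
Given $f$, we define $h$ on each component separately. Let $\tau$ be uniform in $(0,1)$.

On an implicative component with basis $B$, set $h_x(S) = 1$ for $x \in B$ exactly when $f_x(S) > \tau$. For a conflict $\{x, \neg y\}$, coherence gives $f_x(S_x) \leq f_y(S_y)$ on every profile, so $h$ never accepts both members. Clearly $\E h = f$ here, and $h$ is monotone if $f$ is.

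Now take a component anchored at $C$. It equals $C \cup L \cup \neg L$, where $L = \{d : d \prec C\}$, and its conflicts lie in $C \cup L$. The first half of the proof of Theorem~\ref{thm:rigid} works for every $n$, so $f_C$ is a probability measure $w$. Lemma~\ref{lem:contagion} gives $f_d \leq w$ for $d \in L$. Draw a judge $i$ from $w$, independently of $\tau$, and follow $i$ on $C$. For $d \in L$, set $h_d(S) = 1$ exactly when $i \in S$ and $\tau w(S) < f_d(S)$. Every member of a conflict that $h$ accepts is also accepted by judge $i$, so $h$ is a rule. Again $\E h = f$. If $L$ is empty, $h$ is a dictatorship and hence monotone.
\end{proof}

For necessity, put
\[
n_0 = 16m(m+1) + 1 .
\]
Call the agenda \emph{tame} if every monotone rule for at most $n_0$ judges is a lottery, over deterministic rules that need not be monotone. Either property in our main question implies tameness. Our first construction subtracts one oligarchy from a sum of others, in such a way that the subtraction cancels on each profile.

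\begin{prop}
\label{prop:large}
In a tame agenda, every member $z$ of a large conflict satisfies $z \preceq \neg z$.
\end{prop}
\begin{proof}
Suppose that $z \not\preceq \neg z$, and let $y, y'$ be two other members of the conflict. Put $U = \{x : z \preceq x\}$, which contains $z$, $\neg y$, and $\neg y'$. Take judges $0, 1, \ldots, m+1$. Let $G$ be the rule of Lemma~\ref{lem:oligarchy}(a) with $j = 0$ and all judges in $T$. For $i \geq 1$, let $G_i$ be the same rule with judge $i$ removed from $T$. Define
\[
f = \frac{1}{m} \bigl( G_1 + \cdots + G_{m+1} - G \bigr).
\]
On a given profile, $G_i$ differs from $G$ only if $i$ is the only judge to accept some member of $U$. As $|U| \leq m$, some $G_i$ agrees with $G$. So the output of $f$ is an average of $m$ judgments, and $f$ is a rule. For $x \in U$ we have $f_x(\{i\}) = 1 - 1/m$ when $i \geq 1$, and $f_x(S) = 1$ for every other nonempty $S$. In particular $f$ is monotone, so $f = \E h$ for some lottery.

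We have $h_z \leq h_{\neg y}$ and $h_z \leq h_{\neg y'}$. All three functions have the same mean, so they are equal. For distinct $i, j \geq 1$, apply Lemma~\ref{lem:contagion} to $y, y', z$, with parts $\{i\}$, $\{j\}$, and the rest. This gives
\[
h_z(\{i\}) + h_z(\{j\}) \geq h_z(\{i,j\}) = 1 .
\]
Thus the $m+1$ events $h_z(\{i\}) = 0$ are disjoint. Each has probability $1/m$, a contradiction.
\end{proof}

As in \cite{NP}, we sort propositions into four kinds. We call $x$ \emph{low} if $x \prec \neg x$, \emph{high} if $\neg x \prec x$, \emph{blocked} if its class is blocked, and \emph{free} otherwise. The following facts come from the equivalence of $x \preceq y$ and $\neg y \preceq \neg x$.
\begin{itemize}
\item Anything below a low proposition, or strictly below a blocked one, is low.
\item Anything below a free proposition is low or free.
\end{itemize}
In a tame agenda, Proposition~\ref{prop:large} adds the following:
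\begin{equation}
\label{eq:pairs}
\text{if $e$ is low or free, then every conflict containing $\neg e$ is a pair.}
\end{equation}
Hence, among the low and free propositions of a tame agenda, $\preceq$ is logical implication. In particular it is a partial order there.

\begin{prop}
\label{prop:blocked}
In a tame agenda, every blocked class $C$ is rigid.
\end{prop}
\begin{proof}
\emph{Suppose that (R1) fails.} Put $N = 4m(m+1)$ and take judges $0, 1, \ldots, 4N$. Judge $0$ gets a weight $t$ drawn uniformly from $\{1, 3, \ldots, 2N-1\}$, and the other judges get weight $1$. The total weight is odd. Let $L = \{d : d \prec C\}$.

Fix a profile. For each pair in $C$, the weighted margin has the form $b \pm t$, so it lies in $[-m, m]$ for at most $m+1$ values of $t$. We can therefore declare exactly $N/4$ values of $t$ to be \emph{exceptional}, including all those for which some margin on $C$ lies in $[-m,m]$. Define a verdict as follows.
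\begin{itemize}
\item On $C$, take the weighted majority.
\item Accept $d \in L$ if all judges accept it. If $t$ is not exceptional, also accept $d$ if exactly one judge rejects it and that judge is not $0$. Otherwise accept $\neg d$.
\item Elsewhere, follow judge $0$.
\end{itemize}

We check that this is a judgment. Let $I$ be the set of judges who reject some accepted member of $L$. Then $0 \notin I$ and $|I| \leq m$, and $I$ is empty if $t$ is exceptional. So each accepted member of $C$ has a strict weighted majority among the judges outside $I$. Suppose that all members of a conflict $Y$ are accepted.
\begin{itemize}
\item If $\neg e \in Y$ with $e \in L$, then $Y = \{d, \neg e\}$ by \eqref{eq:pairs}. Here $d \in L$ and $S_d \subset S_e$, so $e$ is accepted as well.
\item If $Y$ meets $C$, then $Y \subset C \cup L$ and $|Y \cap C| \leq 2$. So some judge outside $I$ accepts all of $Y$.
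\item Otherwise judge $0$ accepts all of $Y$.
\end{itemize}
Each case is impossible. The acceptance probability of $d \in L$ is $1$, $3/4$, or $0$, according to $S_d$ alone. So we have defined a monotone rule $f$ for $n_0$ judges, and $f = \E h$ for some lottery.

By \eqref{eq:large}, some large conflict has two members $y, y' \in C$. Since (R1) fails, it has a third member $d \in L$. For $i \notin S$, apply Lemma~\ref{lem:contagion} to $d, y, y'$, with parts $\{i\}$, $S$, and the rest. This gives
\[
h_{\neg d}(\{i\}) + h_C(S) \geq h_C(S \cup \{i\}).
\]
Let $D = \{i : h_{\neg d}(\{i\}) = 1\}$. Starting from the set of all judges and removing those outside $D$ one at a time, we find $h_C(D) = 1$. So $f_C(D) > 0$, and $D$ is a weighted majority for some $t$. Therefore $|D \setminus \{0\}| > 2N - t/2 > N$ for every $h$ in the lottery. But $f_{\neg d}(\{i\}) = 1/4$ for $i \geq 1$, so $\E\,|D \setminus \{0\}| = N$. This is a contradiction.

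\emph{Suppose that (R1) holds and (R2) fails.} The proof of Theorem~\ref{thm:rigid} gives a three-judge rule with $\theta = 1/4$, so Lemma~\ref{lem:center} applies. Let $n$ be the odd member of $\{m+1, m+2\}$; note that $m \geq 3$. For a profile, let $c$ be the center of all the $C$-lifts, and let $c_i$ be the center of all but the $i$-th. These points are coherent. Define
\[
f = \frac{1}{n-1} \bigl( c_1 + \cdots + c_n - c \bigr).
\]
We have $c_i \neq c$ only if judge $i$ opposes all the others on some pair. As $n > m$, some $c_i$ equals $c$, so $f$ is a rule. Its function $f_C$ equals $\frac12 - \frac{1}{2(n-1)}$ on singletons, $\frac12 + \frac{1}{2(n-1)}$ on their complements, and $\frac12$ on the other nonempty proper subsets. So $f$ is monotone.

View $c$ and $c_i$ as functions of $S_x$ for $x \in C$. Each $c_i$ ignores a judge, so its Fourier coefficient at $[n]$ is $0$. As $n$ is odd, the coefficient of $c$ at $[n]$ is $2^{1-n}$. Hence $\hat{f}_C([n]) < 0$. By Lemma~\ref{lem:xor}, however, a lottery has no negative Fourier coefficient on $C$. This contradicts tameness.
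\end{proof}

\begin{prop}
\label{prop:bipartite}
In a tame agenda, every component without large conflicts is implicative.
\end{prop}
\begin{proof}
Take $2m+1$ judges, and follow judge $1$ outside the component. Inside it, let $f_x(S)$ be $0$ if $|S| < m$, be $1$ if $|S| > m+1$, and be $1/2$ otherwise.

To check coherence, fix a profile, and let $W$ be the set of propositions that receive $1/2$. Neighbors in $\Gamma$ are inconsistent. So on a cycle of length $2l+1$ in $W$, each judge accepts at most $l$ propositions. This gives $(2l+1)m \leq l(2m+1)$, that is, $l \geq m$, which is impossible with only $2m$ propositions. Hence $\Gamma$ is bipartite on $W$. Accept one of the two sides of $W$ by a fair coin, along with all $x$ that have $|S_x| > m+1$. A neighbor $y$ of such an $x$ has $|S_y| < m$, so we obtain a judgment. Thus $f$ is a monotone rule, and $f = \E h$ for some lottery.

For a conflict $\{x, y\}$ in the component, we have $h_y \leq h_{\neg x}$ with equal means. So $h_y = \flip(h_x)$ along every edge of $\Gamma$ in the component. Suppose there is an odd cycle. Then all these $h_x$ equal one function $\phi$, and $\phi = \flip(\phi)$.

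The cycle contains a conflict $\{x, y\}$. Since $y \neq \neg x$, a judgment may accept just $x$, just $y$, or neither. So for any $S \subset T$ there is a profile with $S_x = S$ and $S_{\neg y} = T$, and hence $\phi(S) \leq \phi(T)$. When $|S| = m$ and $|T| = m+1$ the means agree, so $\phi(S) = \phi(T)$. It follows that $\phi$ is constant on the sets of these two sizes, contrary to $\phi = \flip(\phi)$.
\end{proof}

It remains to deal with the low propositions.

\begin{lem}
\label{lem:low}
In a tame agenda, every low proposition lies below a rigid class.
\end{lem}
\begin{proof}
By Proposition~\ref{prop:blocked}, it is enough to find a blocked class. Suppose that $z$ is maximal among the low propositions that lie below no blocked class. By \eqref{eq:large}, a path from $z$ to $\neg z$ uses an arc $y \to \neg y'$, where $y$ and $y'$ are distinct members of a large conflict. Then $z \preceq y$ and $z \preceq y'$. So neither $y$ nor $y'$ lies in or below a blocked class, and both are low by Proposition~\ref{prop:large}. Maximality gives $y = z = y'$, a contradiction.
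\end{proof}

We will use the following consequence of Theorem~\ref{thm:rigid} and Lemma~\ref{lem:contagion} several times. If $d$ lies below a rigid class $C$ and $h$ is deterministic, then $h$ has a dictator on $C$, and $h_d(S) = 1$ only if $S$ contains that dictator. In particular,
\begin{equation}
\label{eq:exclusive}
h_d(\{1\}) + h_d(\{2\}) \leq 1 .
\end{equation}

\begin{prop}
\label{prop:monotone}
Suppose that every monotone rule for at most $n_0$ judges is a lottery over monotone deterministic rules. Then every component is implicative or a rigid class.
\end{prop}
\begin{proof}
Suppose there is a low proposition, and let $d$ be a minimal one. Then $\neg d$ lies in no conflict, so any judgment stays a judgment if we switch to rejecting $d$. Take three judges. Follow judge $1$ or $2$ by a fair coin, except that we reject $d$ when we follow judge $1$ and $S_d = \{1,2\}$. This is a monotone rule with $f_d(\{1\}) = f_d(\{2\}) = f_d(\{1,2\}) = 1/2$. But by Lemma~\ref{lem:low} and \eqref{eq:exclusive}, every monotone deterministic rule satisfies $h_d(\{1\}) + h_d(\{2\}) \leq h_d(\{1,2\})$. This is a contradiction.

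So there are no low or high propositions. Each blocked class is then a whole component, and it is rigid by Proposition~\ref{prop:blocked}. The other components consist of free propositions. They are implicative by \eqref{eq:pairs} and Proposition~\ref{prop:bipartite}.
\end{proof}

\begin{prop}
\label{prop:anchored}
Suppose that every rule for at most $n_0$ judges is a lottery. Then every component is implicative or anchored.
\end{prop}
\begin{proof}
\emph{Step 1: no low proposition lies strictly below a low or free one.} Otherwise, let $e$ be minimal among the low or free propositions that have a low $d \prec e$, and fix such a $d$. Put $W = \{x : x \prec e\}$. All members of $W$ imply $e$, so $W \cup \{e\}$ contains no complementary pair. By minimality, no member of $W$ lies strictly above $d$.

Take three judges. Choose $i \in \{1,2\}$ by a fair coin, start from the judgment $v_i$, and change it as follows.
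\begin{itemize}
\item Reject each member of $W$ that is not unanimously accepted, except that we keep $d$ if $S_d = \{i\}$.
\item If $S_e = \{1,2\}$, reject $e$ for exactly one of the two values of $i$, chosen so that $S_d \neq \{i\}$.
\end{itemize}
By \eqref{eq:pairs}, a conflict created by these changes has the form $\{x', \neg x\}$, where $x$ was switched to rejected and $x' \prec x$ is still accepted. Since $x$ is not unanimously accepted, neither is $x'$. So $x' = d$ and $S_d = \{i\}$, and then $x = e$. We excluded this case. We therefore have a rule with $f_d(\{1\}) = f_d(\{2\}) = f_e(\{1,2\}) = 1/2$.

Since $d$ is strictly stronger than $e$, for each $i \in \{1,2\}$ there is a profile with $S_d = \{i\}$ and $S_e = \{1,2\}$. So every deterministic rule has $h_d(\{i\}) \leq h_e(\{1,2\})$. By \eqref{eq:exclusive}, it has $h_d(\{1\}) + h_d(\{2\}) \leq h_e(\{1,2\})$. Hence $f$ is not a lottery, which proves Step 1.

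It follows that no conflict has a high member, so a low proposition can always be switched to rejected. It also follows that a conflict with a free member is a pair of free propositions. Every other conflict consists of low and blocked propositions. If it meets a blocked class $C$, all its members lie in or below $C$.

This gives a supply of judgments. Fix a blocked class $C$. Follow a judge $i$ on $C$, and a judge $j$ on all other blocked or free propositions. Accept the low propositions that all judges accept. Accept at most one further low proposition $x$, and only if the judge followed on each blocked class above $x$ accepts $x$. Reject the remaining low propositions. If all members of a conflict were accepted, then judge $i$, judge $j$, or any judge who accepts $x$ would accept them all. So this verdict is a judgment. Steps 2 and 3 use judgments of this form.

\emph{Step 2: a low $d$ does not lie below two blocked classes $C \neq C'$.} Otherwise, take four judges. Call $\{i, j\}$ a \emph{team} if $i \in \{1,2\}$ and $j \in \{3,4\}$. If $S_d$ is a team, follow that team or its complement by a fair coin, and accept $d$ in the first case. If $S_d$ is not a team, follow $\{1,3\}$ or $\{2,4\}$ by a fair coin. On every profile $i$ and $j$ are each uniform, so this defines a rule. It has $f_d(S) = 1/2$ for all four teams $S$.

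In a lottery with this mean, the dictator on $C$ lies in $\{1,2\}$ and the dictator on $C'$ lies in $\{3,4\}$. For a team $S$, we can have $h_d(S) = 1$ only if $S$ consists of these two dictators. So we have four disjoint events of probability $1/2$, a contradiction.

\emph{Step 3: low members $d, d'$ of a conflict $Y$ lie below the same blocked class.} Otherwise, let $C$ be the blocked class above $d$. Take three judges, let $j = 3$, and choose $i \in \{1,2\}$ by a fair coin. Accept $d$ if $S_d = \{i\}$. If $S_{d'} = \{3\}$, accept $d'$ for exactly one of the two values of $i$, chosen so that $S_d \neq \{i\}$. By Step 2 these verdicts have the required form. So we have a rule with $f_d(\{1\}) = f_d(\{2\}) = f_{d'}(\{3\}) = 1/2$.

A judgment that accepts $Y \setminus \{d, d'\}$ may accept just $d$ or just $d'$, by the minimality of $Y$. It may also accept neither, since low propositions can be switched to rejected. So every deterministic rule has $h_d(\{i\}) + h_{d'}(\{3\}) \leq 1$ for $i = 1, 2$. With \eqref{eq:exclusive}, a lottery would have three disjoint events of probability $1/2$, a contradiction.

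By Steps 2 and 3, a blocked class $C$, the propositions below it, and their negations form a component, and all members of its conflicts lie in or below $C$. This component is anchored by Proposition~\ref{prop:blocked}. By Lemma~\ref{lem:low}, the other components consist of free propositions. They are implicative by \eqref{eq:pairs} and Proposition~\ref{prop:bipartite}.
\end{proof}

We can now answer both parts of the main question.

\begin{thm}
\label{thm:main}
Let $\agenda$ be a finite agenda with $m$ pairs of propositions, and let $n > 16m(m+1)$.
\begin{itemize}
\item[(a)] Every rule for $n$ judges is a lottery if and only if every component of $\agenda$ is implicative or anchored.
\item[(b)] Every monotone rule for $n$ judges is a lottery over monotone deterministic rules if and only if every component of $\agenda$ is implicative or a rigid class.
\end{itemize}
The ``if'' directions hold for every $n \geq 1$.
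\end{thm}
\begin{proof}
Proposition~\ref{prop:sufficient} gives the ``if'' directions. For the converse, note that either property passes from $n$ judges to fewer. Indeed, we may add judges who are ignored, write the resulting rule as a lottery, and then make the added judges copy the first judge. As $n \geq n_0$, Propositions~\ref{prop:anchored} and \ref{prop:monotone} apply.
\end{proof}

\section{Comparison with Existing Literature}
\label{sec:literature}

\subsection{Opinion Pooling}

In opinion pooling, the judges also report probabilities. A \emph{pooling rule} is a family of functions $F_x \colon [0,1]^n \to [0,1]$ with $F_x(1, \ldots, 1) = 1$, such that $x \mapsto F_x(p_1(x), \ldots, p_n(x))$ is coherent whenever $p_1, \ldots, p_n$ are. These are the independent, consensus-preserving pooling functions of \cite{DL17}. No continuity is assumed. A pooling rule is \emph{linear} if all the $F_x$ equal the same weighted average.

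\begin{cor}
\label{cor:linear}
For a finite agenda, the following are equivalent:
\begin{itemize}
\item[(i)] the agenda is path-connected and some three judgments have an incoherent center;
\item[(ii)] for some (equivalently, every) $n \geq 3$, all rules are random dictatorships on $\agenda$;
\item[(iii)] for some (equivalently, every) $n \geq 2$, all pooling rules are linear.
\end{itemize}
\end{cor}
\begin{proof}
Condition (i) says that $\agenda$ is a rigid class, so it gives (ii) by Theorem~\ref{thm:rigid}. To get (iii), let $F$ be a pooling rule and take $a, b \in [0,1]^n$ with $a + b \in [0,1]^n$. Given judgments $v_1, v_2, v_3$, apply $F$ to the points $p_i = a_i v_1 + b_i v_2 + (1 - a_i - b_i) v_3$. This is a three-judge rule with
\[
f_x(\{1\}) = F_x(a), \qquad f_x(\{2\}) = F_x(b), \qquad f_x(\{1,2\}) = F_x(a+b).
\]
It is a random dictatorship, so $F_x$ is additive and does not depend on $x$. A nonnegative additive function on $[0,1]^n$ is linear, which gives (iii).

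Suppose (i) fails. If some class $C$ is not rigid, the proof of Theorem~\ref{thm:rigid} gives a three-judge rule that refutes (ii). Apply it to three independent samples from a distribution with mean $p_1$, and take the expectation. The result is a pooling rule. On $C$ it is a cubic polynomial in $p_1(x)$, because OR, AND, majority, and the center all have a nonzero Fourier coefficient at $[3]$. So (iii) fails.

If all classes are rigid, there are at least two, and distinct blocked classes are incomparable. Lemma~\ref{lem:oligarchy}(b) gives a deterministic rule with different dictators on two of them, so (ii) fails. Applying this rule to one independent sample from each judge shows that (iii) fails.
\end{proof}

For agendas that are algebras with at least three atoms, linearity is the classical theorem of Acz\'el and Wagner \cite{AW} and McConway \cite{McConway}. For general agendas, the best earlier result we know is the following.

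\begin{thm}[Theorem 6, \cite{DL17}, finite case, paraphrased]
If a path-connected agenda contains a partition into at least three propositions, then all pooling rules are linear. If the agenda is not path-connected, then some pooling rule is not linear.
\end{thm}

Judgments in three different cells of a partition have an incoherent center, so Corollary~\ref{cor:linear} contains this result. As a possible exact replacement for the partition hypothesis, Dietrich and List mention non-affineness. This says that the judgments are not closed under the XOR of three, and together with path-connectedness it characterizes deterministic dictatorship \cite{DH10}. The center of $u, v, w$ equals
\[
\tfrac14 \bigl( u + v + w + (u \oplus v \oplus w) \bigr),
\]
so our condition implies non-affineness. The examples below show that it is strictly stronger.

For those examples, note that every center $c$ satisfies the inequality $\sum_{y \in Y} c(\neg y) \geq 1$ of each conflict $Y$. Indeed, the judgments either all reject one member of $Y$ or disagree on at least two members. So all centers are coherent whenever these inequalities cut $K$ out of the cube. Whether a $0/1$ polytope contains the center of the cube is also studied in the theory of clean clutters \cite{ACS, AL}, whose results we do not need.

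\subsection{Symbol-Complete Agendas}

Zhang \cite{Zhang} considers agendas that contain all their symbols (\emph{symbol-complete}) and whose propositions are linked through shared symbols (\emph{symbol-connected}). Every symbol of a proposition is assumed to be relevant to it.

\begin{cor}
\label{cor:symbol}
Let a finite agenda be symbol-complete and symbol-connected, with at least one compound proposition. Then either all rules are random dictatorships on $\agenda$, or for every $n > 16m(m+1)$ some rule is not a lottery.
\end{cor}
\begin{proof}
Let $s$ be a symbol of a compound proposition $g$. Some setting $Z \subset \agenda$ of the other symbols makes $g$ equivalent to $s'$, where $s'$ is $s$ or $\neg s$. A minimal inconsistent subset of $Z \cup \{s', \neg g\}$ contains both $s'$ and $\neg g$, so $s' \to g$. Likewise $g \to s'$. By symbol-connectedness, $\agenda$ is one component and equals $C \cup \neg C$ for a class $C$.

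Since $g \neq s'$, these two arcs are not both implications, so the agenda is not implicative. If it is anchored, then $C$ is rigid and equals $\agenda$. Now apply Theorems~\ref{thm:rigid} and \ref{thm:main}.
\end{proof}

Thus, on every agenda where \cite{Zhang} finds OR, AND, or XOR rules, a large enough panel has randomized rules that are not mixtures of them.

We can also verify the examples of Section~\ref{sec:intro}. If $g$ is the majority of $P, Q, R$, then $P$, $Q$, $R$, and $g$ lie in one class. The conflicts $\{P, Q, \neg g\}$ and $\{\neg P, \neg Q, g\}$ put $\neg Q$ in that class too, so the agenda is path-connected. A coherent $p$ with $p(g) = 1$ has $p(P) + p(Q) + p(R) \geq 2$, so the center described there is incoherent.

For $g = (P \vee Q) \wedge R$, apply the sharp bounds on the probability of a union, and then those for an intersection. They show that $K$ is given inside the cube by
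\[
\max\{p(P), p(Q)\} + p(R) - 1 \;\leq\; p(g) \;\leq\; \min\{p(R),\, p(P) + p(Q)\}.
\]
These are inequalities of conflicts, so all centers are coherent.

\subsection{Preferences}

The agenda of comparisons ``$a$ is ranked above $b$'' among $k \geq 3$ alternatives is path-connected \cite{DL07}. For $k \leq 5$, Dridi \cite{Dridi} showed that $K$ is cut out of the cube by the inequalities forbidding $3$-cycles. So the agenda is not rigid.

For $k \geq 6$, take one ranking for each $i \in \{1,2,3\}$, of the form
\[
a_j > a_l > b_i > a_i > b_j > b_l, \qquad \{i,j,l\} = \{1,2,3\},
\]
with any further alternatives at the bottom. All three rankings put $a_r$ above $b_s$ for $r \neq s$. Given these comparisons, the three events $b_i > a_i$ exclude one another. The center gives each of them probability $1/2$, so the agenda is rigid. Corollary~\ref{cor:linear} thus recovers the threshold of six alternatives due to McLennan \cite{McLennan}, and shows that the same threshold governs linear pooling.

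Finally, let the judgments be the vertices of a tree, with one proposition for each side of each edge. Pairwise intersecting subtrees have a common vertex, so all conflicts are pairs and no class is blocked. A path gives an implicative agenda, while a vertex of degree at least three gives a triangle in $\Gamma$. By Theorem~\ref{thm:main}, all rules for all $n$ are lotteries exactly when the tree is a path. This parallels the results on strategy-proof rules with single-peaked preferences, which decompose on a line \cite{PRSS, PU} but need not decompose on other trees \cite{PRS}.

\section{Conclusion and Future Direction}
\label{sec:conclusion}

On a finite agenda, randomization adds nothing only when each component is of one of two extreme kinds. An implicative component is so loosely constrained that any rule can be rounded at a threshold. An anchored component is so tightly constrained that a random dictator controls its core. On every other finite agenda, a large enough panel has an Arrovian rule that no lottery reproduces.

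The functions found in \cite{Zhang} reappear in a new role. The rule that outputs the center is the average of OR and AND, and it is also the average of all XORs of an odd number of judges. This average can be coherent even on agendas where dictatorships are the only deterministic rules.

Three problems remain open. First, we have not optimized the bound $16m(m+1)$, and only one of our constructions uses more than $O(m)$ judges. Second, on the agendas where lotteries fall short, we have not described all the extreme rules, nor measured how far they can be from lotteries. Third, our proofs use the two-valued nature of propositions throughout. It would be interesting to have a version of Theorem~\ref{thm:main} for issues with more than two possible positions.

\end{document}
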